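# The price of a second opinion in natural language evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

Human judgments of generated text are noisy, so evaluators often show an output to several annotators, and could reserve this treatment for outputs that look contentious. We ask what such second opinions are worth when the goal is a system's average human score. For yes/no prompts, we prove that every adaptive protocol can be simulated exactly by one that judges each output once. The simulation spends on average at most $\gamma/(1+\gamma)$ fresh judgments per second opinion, where $\gamma$ is the normalized annotator variance, and this constant is sharp. Single judgments are therefore optimal on every population, with or without an automatic metric. With three response levels no such bound exists: at any fixed price, second opinions can reduce the cost of unbiased evaluation by any factor below $1+\gamma$, the gain from noiseless annotators. We also determine the largest possible saving on a bounded scale.

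## 1 Introduction

Automatic metrics are biased, so reliable evaluation of generation systems still depends on human judgments. Chaganty, Mussmann and Liang (2018) showed how to combine the two using control variates, and found that annotator variance is one of the two limits on the savings. Their optimality theorem is a worst-case statement about $n$ independently drawn outputs, each judged once. Their data, like much human evaluation data, has two or three judgments per output.

Can we lower the cost of unbiased evaluation by deciding, as the judgments arrive, which outputs deserve another one? Annotator variance may be concentrated on a few contentious outputs, and an adaptive protocol could find them and spend its budget there. In this paper, we show that whether this works depends on the number of responses that the prompt allows.

For yes/no prompts it never works. Let $\gamma$ be the ratio of annotator variance to the variance of the human metric. We prove that a second opinion, however it is targeted, can be replaced by at most $\gamma/(1+\gamma)$ judgments of fresh outputs on average. The replacement preserves the entire distribution of the result, at every budget and on every population. It thus applies to confidence intervals and tests as well as to unbiased estimates. No smaller function of $\gamma$ suffices.

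For graded prompts it can work very well. We give a simple, exactly unbiased estimator whose savings on a three-level scale can approach those from removing annotator noise altogether. We also find the best case that a bounded scale allows, given the two variances. For the Likert prompts of Chaganty et al., this bound leaves room for a saving of only about 2–6%.

## 2 Bias in repeated annotation

As a case study, take the scale $\{-1,0,1\}$. Suppose that 99% of outputs are rated $0$ by everyone, while the other 1% split annotators evenly between $-1$ and $1$. A single judgment has variance $0.01$. Now request nine more judgments whenever the first is nonzero, and average the nonzero ones. The variance falls to $0.001$, while the expected number of judgments rises only to $1.09$. This rule is unbiased on every population, and here it is about nine times cheaper than single judgments.

Next take the scale $\{0,1\}$, again with 99% of outputs rated $0$ by everyone and 1% splitting annotators evenly. A first judgment of $1$ still identifies a contentious output. However, if we request nine more and average, the estimate has expectation only 55% of the true score, because the contentious outputs that began with $0$ are never revisited.

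There are many ways to correct this bias, such as revisiting some zeros at random. Could one of them keep part of the savings?

## 3 Statistical estimation with second opinions

Let $\mathcal Y\subset\mathbb R$ be the finite scale of the prompt. A *population* is a finitely supported distribution over outputs $z$, together with the distribution of a judgment $Y(z)\in\mathcal Y$ for each $z$. Judgments are independent given the outputs. Write $f(z)=\mathbb E[Y(z)]$ and $a(z)=\operatorname{Var}(Y(z))$. The target is $\mu=\mathbb E[f(z)]$. We use the variances of Chaganty et al.,

$$\sigma_f^2=\operatorname{Var}(f(z)),\qquad \sigma_a^2=\mathbb E[a(z)],\qquad \gamma=\sigma_a^2/\sigma_f^2,$$

and set

$$\sigma^2=\sigma_f^2+\sigma_a^2,\qquad \kappa=\frac{\sigma_a^2}{\sigma^2}=\frac{\gamma}{1+\gamma},$$

with $\kappa=0$ when $\sigma=0$.

A free automatic metric $g$, possibly vector-valued, divides the outputs into finitely many *strata* with known frequencies $w_g$. We write $\mu_g,\sigma_g,\kappa_g$ for the quantities above computed within a stratum.

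A *protocol* sees outputs only through their strata and their judgments. At each step, using its past observations and private randomness, it does one of the following:

1. It chooses a stratum, draws an output from it independently, and obtains a *first opinion* on that output.
2. It obtains another judgment of any output drawn earlier. We call every such judgment a *second opinion*, even if it is the third or the hundredth.
3. It stops and makes a report.

Each protocol has some finite, arbitrarily large cap on its number of judgments. It is *unbiased* if its report $\hat\mu$ has mean $\mu$ on every population with the given scale and frequencies.

Let $N_g$ and $R_g$ count the first and second opinions in stratum $g$, with totals $N$ and $R$. If a first opinion costs $1$ and a second costs $c$, the *data efficiency* of an unbiased protocol is

$$\mathrm{DE}=\frac{\sigma^2}{\operatorname{Var}(\hat\mu)\,\mathbb E[N+cR]}.$$

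The sample mean has $\mathrm{DE}=1$, and averaging independent runs of a protocol leaves DE unchanged. By "no metric" we mean that there is a single stratum.

### 3.1 Fixed replication

We begin with the classical design that averages $k$ judgments of every sampled output (Cochran, 1977). It has

$$\frac1{\mathrm{DE}}=\Big(1-\kappa\,\frac{k-1}{k}\Big)\big(1+c(k-1)\big).$$

At $c=\kappa$ the right side equals $1+\kappa(1-\kappa)(k-1)^2/k$, so fixed replication cannot help when $c\ge\kappa$. Double annotation helps exactly when $c<\gamma/(2+\gamma)$.

This calculation relies on second opinions landing on outputs of average variance. An adaptive protocol can aim for the noisiest outputs, and a direct information bound (Lemma A.4) gives only the threshold $\max_z a(z)/\sigma^2$. In the yes/no example of Section 2, that threshold is about $50$, whereas $\kappa$ is about $1/2$.

### 3.2 Yes/no prompts

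Our main result is that on a yes/no scale the threshold $\kappa$ survives arbitrary adaptivity.

**Theorem 3.1.** *Let $\mathcal Y=\{0,1\}$ and let $\pi$ be a population. There are populations $\pi^t$, one for each vector of stratum means $t=(t_g)$, with $\pi^t=\pi$ at $t=(\mu_g)$, for which the following holds.*

*For every protocol $P$ there is a protocol $P'$ that uses only first opinions, such that $P'$ on any population with stratum means $t$ has the same distribution of reports as $P$ on $\pi^t$. In these two runs, the number $N'_g$ of judgments that $P'$ uses in stratum $g$ satisfies*

$$\mathbb E[N'_g]\le \mathbb E[N_g]+\kappa_g\,\mathbb E[R_g].$$

Any guarantee about the stratum means that $P$ has on all populations, such as unbiasedness, coverage or the level of a test, therefore also holds for $P'$ on all populations. On $\pi$ itself, the two protocols have identical accuracy. The simulator depends on $\pi$, so its role is to prove lower bounds such as the following.

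**Theorem 3.2.** *On every yes/no population, every unbiased protocol satisfies*

$$\operatorname{Var}(\hat\mu)\cdot\sum_g\mathbb E[N_g+\kappa_gR_g]\ \ge\ \Big(\sum_g w_g\sqrt{\mu_g(1-\mu_g)}\Big)^2. \tag{1}$$

With no metric and $c\ge\kappa$, the sample mean thus has the least variance among all unbiased adaptive protocols of the same expected cost. With a metric, stratified first opinions allocated in proportion to $w_g\sigma_g$ (Neyman, 1934) attain (1) up to rounding.

The constant in both theorems cannot be improved.

**Proposition 3.3.** *For every $\gamma\in(0,\infty)$ and $0\le c<\gamma/(1+\gamma)$, there is a yes/no population with this $\gamma$ and no metric on which some unbiased protocol has $\mathrm{DE}>1$.*

To see the idea behind Theorem 3.1, suppose that $f$ takes two values, $u\mu$ and $1-v(1-\mu)$. Then $\kappa=u+v-uv$. We will produce the judgments of an imaginary output from first opinions on fresh outputs, which are flips of a coin with bias $\mu$.

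At first, we pass the flips along unchanged. After a $1$, we commit to the high value of $f$ with probability $1-u$. After a $0$, we commit to the low value with probability $1-v$. A low output answers $0$, except that with probability $u$ it copies a new flip. A high output answers $1$, except that with probability $v$ it copies a new flip.

These judgments have exactly the right joint distribution. Moreover, after an uncommitted output answers $1$, the next judgment needs a flip with probability only $u+(1-u)v=\kappa$, and the other cases are no worse. Appendix A constructs such a machine for three values of $f$ and shows that this case implies the general one.

### 3.3 Graded prompts

For the rest of this section we assume no metric. The statements can be applied within each stratum.

> **Algorithm 1: Escalation estimator**
>
> 1. **Input:** a set of levels $T\subseteq\mathcal Y$ and a real number $k\ge1$.
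> 2. Draw an output and a first opinion $y_1$. If $y_1\notin T$, **return** $y_1$.
> 3. Independently draw $K\in\{\lfloor k\rfloor,\lceil k\rceil\}$ with mean $k$.
> 4. Obtain second opinions $y_2,\dots,y_K$.
> 5. **Return** $K/k$ times the average of those $y_1,\dots,y_K$ that lie in $T$.

This estimator is unbiased on every population (Lemma A.5). Escalating selectively requires one level outside $T$, and averaging requires two levels inside it. Three levels turn out to be enough for the largest possible gain.

**Theorem 3.4.** *On any scale, every unbiased protocol has $\mathrm{DE}\le1+\gamma$, even if $c=0$. Conversely, for every $\gamma\in(0,\infty)$, every price $c\ge0$ and every $D<1+\gamma$, there is a population on $\{-1,0,1\}$ with this $\gamma$ on which Algorithm 1 has $\mathrm{DE}>D$.*

Large gains require the annotator variance to be small relative to the range of the scale. The next theorem gives the exact trade-off at equal prices.

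**Theorem 3.5.** *If $\mathcal Y\subseteq[-1,1]$, then on every population, every unbiased protocol satisfies*

$$\operatorname{Var}(\hat\mu)\,\mathbb E[N+R]\ \ge\ \Big(\sigma_a^2+\sigma_f\sqrt{1-\sigma_a^2}\Big)^2. \tag{2}$$

*For all $\sigma_f^2,\sigma_a^2>0$ with $\sigma_f^2+\sigma_a^2<1$, Algorithm 1 attains equality on some four-level population with these variances.*

Gains are not confined to these extreme populations. With a perfect metric, $\sigma_f=0$ within each stratum, and the control variates estimator is left with variance $\sigma_a^2/n$. Any variation in how contentious the outputs of a stratum are allows a protocol to go below this floor.

**Proposition 3.6.** *Let $c=1$, and consider a population with $\sigma_f=0<\sigma_a$. Some unbiased protocol has $\mathrm{DE}>1$ on it if and only if $a(z)$ is not constant.*

### 3.4 Discussion of assumptions

We draw outputs with replacement, so one might expect a finite test set to change the conclusion for yes/no prompts. On average over test sets, it does not. Suppose there is no metric, the test set consists of $M$ independent draws, and the protocol is unbiased for the test-set mean $\mu_M$ on every test set. If it uses $n$ judgments in expectation, Theorem 3.2 gives

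$$\mathbb E[(\hat\mu-\mu_M)^2]=\operatorname{Var}(\hat\mu)-\frac{\sigma_f^2}{M}\ \ge\ \frac{\sigma^2}{n}-\frac{\sigma_f^2}{M}.$$

For integer $n\le M$, judging $n$ distinct random outputs once each attains equality.

Other assumptions do matter. Our annotators are anonymous, whereas repeated judgments could help to calibrate identified ones. Our target is the mean judgment, and other targets, including $\gamma$ itself, require repetition. Finally, a yes/no answer accompanied by a confidence rating has more than two possible responses, so Theorem 3.1 does not cover it.

## 4 Implications for existing prompts

We run no new experiments, and take the estimates in Table 2 of Chaganty et al. at face value. The figures below concern evaluation with no metric.

**Answer correctness.** They report $\gamma$ close to $1$. For a yes/no prompt with $\gamma=1$, no scheme for second opinions pays unless a second opinion costs less than half as much as a first.

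**Language quality.** Their 1–3 Likert scale is a translate of $\{-1,0,1\}$, so (2) bounds the saving at equal prices.

| Prompt | $\sigma_a^2$ | $\sigma_f^2$ | Upper bound on saving |
|---|---|---|---|
| Fluency | 0.32 | 0.26 | 5.5% |
| Redundancy | 0.26 | 0.43 | 1.6% |
| Overall | 0.28 | 0.28 | 5.1% |

## 5 Related work

The combination of automatic and human labels is now widely studied as prediction-powered inference (Angelopoulos et al., 2023), including stratified and active versions (Fisch et al., 2024; Zrnic and Candès, 2024). The right side of (1) is the classical Neyman variance that underlies such allocations. Our contribution is that it remains a lower bound under adaptive repetition, even at a discount.

Selective relabeling was studied for training data by Sheng et al. (2008). For evaluation, the closest result is due to Dorner and Hardt (2024). Under assumptions on the label noise, they show that single labels beat majority votes of a fixed size for comparing two binary classifiers at large budgets. Their target is accuracy against a true label. Ours is the mean judgment, for which we can treat all adaptive protocols at all budgets.

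Wang et al. (2022) study adaptive sampling from a population under Gaussian noise of fixed variance, and show that it does not improve the worst-case rate for the mean. In that model no item is noisier than another, which removes the difficulty addressed here. Lee and Valiant (2021) use the same access to a population of coins as we do, and show that adaptivity helps in estimating the fraction of coins with bias above one half.

Our information bounds use the sequential Cramér–Rao argument of Wolfowitz (1947), which DeGroot (1959) developed for a single coin. Comparing experiments by simulation goes back to Blackwell (1953). Our machines are related to Bernoulli factories (Keane and O'Brien, 1994), and their commitment step resembles the Bernoulli race of Dughmi et al. (2017). When $f$ has a beta distribution, the urn of Blackwell and MacQueen (1973) already provides a simulator: it uses a fresh flip for judgment $j+1$ with probability $\gamma/(\gamma+j)$. We know of no earlier construction for general populations. Algorithm 1 is a form of Monte Carlo splitting (Kahn and Harris, 1951).

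## 6 Discussion

Chaganty et al. showed that the prompt affects the cost of evaluation through $\gamma$. Once second opinions are allowed, the number of responses matters as well. With two responses, $\gamma$ alone bounds the value of any repetition. With three or more, populations with the same $\gamma$ can offer no gain or nearly the gain of noiseless annotators. This suggests trying escalation on prompts where most outputs receive a default answer, such as side-by-side comparisons with many clear ties.

Two questions remain open. For an individual yes/no population with no metric, we have located the break-even price only between $\gamma/(2+\gamma)$ and $\gamma/(1+\gamma)$. For an individual graded population, we have not identified the optimal protocol.

## A Proofs

### A.1 Main Theorem

Theorem 3.1 rests on two lemmas. The first identifies the distribution of a machine's judgments. The second constructs a machine for every population.

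A *machine* has finitely many states and a fixed initial distribution. In state $i$, it emits $y\in\{0,1\}$ and moves to state $j$ with probability $Q_t(i;y,j)$, which is an affine function of $t\in[0,1]$. The *demand* $d(i)$ is the total variation distance between $Q_0(i;\cdot)$ and $Q_1(i;\cdot)$. Equivalently, it is the sum of the positive slopes of the functions $Q_t(i;y,j)$.

A step from state $i$ can be carried out without knowing $t$, by flipping a coin of bias $t$ with probability $d(i)$. Indeed, the measure $\min(Q_0,Q_1)$ has mass $1-d(i)$, and with that probability we sample from its normalization. Otherwise we flip the coin, see $b$, and sample from the normalization of $Q_b-\min(Q_0,Q_1)$. The resulting distribution is $(1-t)Q_0+tQ_1=Q_t$.

**Lemma A.1.** *Fix $t$. Suppose that each state $i$ is assigned a probability measure $\omega_i$ on $[0,1]$, and that for all $i$ and $y$,*

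$$p^y(1-p)^{1-y}\,\omega_i(dp)=\sum_jQ_t(i;y,j)\,\omega_j(dp). \tag{3}$$

*Then the emissions starting from state $i$ are distributed as conditionally independent Bernoulli$(p)$ variables with $p\sim\omega_i$.*

*Proof.* We claim that $y_1,\dots,y_k$ is emitted with probability $\int\prod_{r=1}^k p^{y_r}(1-p)^{1-y_r}\,\omega_i(dp)$. This holds for $k=0$. For the inductive step, condition on the first transition and apply (3). ∎

**Lemma A.2.** *Let $\pi$ be a finitely supported distribution on $[0,1]$ with mean $m$ and variance $(1-\kappa)m(1-m)$, where we take $\kappa=0$ if $m\in\{0,1\}$. There are a machine and finitely supported distributions $\pi^t$ on $[0,1]$, with $\pi^m=\pi$, such that for every $t\in[0,1]$:*

1. *$\pi^t$ has mean $t$ and variance $(1-\kappa)t(1-t)$;*
2. *the emissions are conditionally independent Bernoulli$(p)$ variables with $p\sim\pi^t$;*
3. *for every $k\ge1$, the state $S_k$ after $k$ steps satisfies $\mathbb E[d(S_k)\mid y_1,\dots,y_k]\le\kappa$.*

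*Proof.* To obtain property 3, we will ensure that for every state $i$ and emission $y$,

$$\sum_jQ_t(i;y,j)\,d(j)\le\kappa\sum_jQ_t(i;y,j). \tag{4}$$

This gives $\mathbb E[d(S_k)\mid S_{k-1},y_1,\dots,y_k]\le\kappa$, and property 3 follows by averaging over $S_{k-1}$.

**Reduction to three atoms.** The distributions on the support of $\pi$ that share its first two moments form a polytope, defined by nonnegativity and three linear equations. Each vertex has at most three atoms. Hence $\pi$ is a finite mixture of distributions with at most three atoms and the same $m$ and $\kappa$. Given a machine for each component, take their disjoint union and choose the initial component with the mixture weights. Properties 1 and 2 and inequality (4) are preserved. So we may assume that $\pi$ has at most three atoms.

For $x<x'$ and $r\in[x,x']$, let $[x,x';r]$ denote the distribution on $\{x,x'\}$ with mean $r$. For $\omega=[x,x';r]$ we have

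$$p\,\omega=x\,\omega+(r-x)\,\delta_{x'},\qquad (1-p)\,\omega=(1-x')\,\omega+(x'-r)\,\delta_x. \tag{5}$$

**One atom, with $0<m<1$.** Here $\kappa=1$. Take $\pi^t=\delta_t$ and a single state that emits $1$ with probability $t$.

**Two atoms.** Call them $p_1<p_3$, and define

$$u=\frac{p_1}{m},\qquad v=\frac{1-p_3}{1-m},\qquad x_1=ut,\qquad x_3=1-v(1-t). \tag{6}$$

Then $0\le u,v<1$, and for all $t$ we have $x_1\le t\le x_3$ and $x_1<x_3$. Put $\pi^t=[x_1,x_3;t]$. Its variance is $(1-u)(1-v)t(1-t)$, and setting $t=m$ shows that $\kappa=u+v-uv$.

Use states $O,D_1,D_3$ with measures $\pi^t,\delta_{x_1},\delta_{x_3}$, and start at $O$. State $D_i$ emits $1$ with probability $x_i$ and never moves. From $O$, the machine:

- emits $1$ and stays, with probability $ut$;
- emits $1$ and moves to $D_3$, with probability $(1-u)t$;
- emits $0$ and stays, with probability $v(1-t)$;
- emits $0$ and moves to $D_1$, with probability $(1-v)(1-t)$.

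Identity (5) gives (3). The demands of $O,D_1,D_3$ are $1,u,v$. Inequality (4) holds because $u,v\le\kappa$ and $u+(1-u)v=v+(1-v)u=\kappa$.

The same machine with $u=v=0$ handles $m\in\{0,1\}$.

**Three atoms.** Let $p_1<p_2<p_3$ all have positive mass. Keep the definitions (6), note that $\kappa<1$, and put

$$U=1-\frac{1-\kappa}{1-v},\qquad V=1-\frac{1-\kappa}{1-u}.$$

Then $U,V\le\kappa$ and

$$u+(1-u)V=v+(1-v)U=\kappa. \tag{7}$$

Exchanging the labels $0$ and $1$ in both the emissions and the coin exchanges $u$ and $v$. We may therefore assume $u\le v$, which gives $U\le V$.

Under $\pi$, each of $(p-p_1)(p_3-p)$, $(p-p_1)(p-p_2)$ and $(p-p_2)(p-p_3)$ has positive expectation. Expanding with the known mean and variance gives, respectively,

$$(1-u)(1-v)>1-\kappa,\qquad p_2<1-V(1-m),\qquad p_2>Um.$$

The first inequality implies $u<U$ and $v<V$. By the other two, there is $e\in(0,1)$ with $p_2=(1-e)Um+e(1-V(1-m))$. Define the affine functions

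$$\ell=Ut,\qquad h=1-V(1-t),\qquad x_2=(1-e)\ell+eh=b+st,$$

where $b=e(1-V)>0$ and $s=(1-e)U+eV$. We have $x_i=p_i$ at $t=m$. Since $h-\ell=(1-V)(1-t)+(1-U)t>0$, for all $t\in[0,1]$,

$$0\le x_1\le\ell<x_2<h\le x_3\le1,\qquad u<U\le s\le V\le\kappa. \tag{8}$$

Let $\pi^t$ be the unique signed measure on $\{x_1,x_2,x_3\}$ with mass $1$, mean $t$ and second central moment $(1-\kappa)t(1-t)$. Uniqueness gives $\pi^m=\pi$. We claim that

$$(p-x_1)\,\pi^t=(1-u)t\,[x_2,x_3;h],\qquad (x_3-p)\,\pi^t=(1-v)(1-t)\,[x_1,x_2;\ell]. \tag{9}$$

Both sides of the first identity are supported on $\{x_2,x_3\}$ and have mass $(1-u)t$. Both integrate $p-t$ to $(1-\kappa)t(1-t)$, because $h-t=(1-V)(1-t)$. Hence they agree. The second identity follows in the same way from $t-\ell=(1-U)t$. Adding the two shows that $(x_3-x_1)\pi^t\ge0$, so $\pi^t$ is a probability measure.

Put $\lambda=(U-u)/(s-u)\in(0,1]$. Since $x_1\le st\le x_2$, comparing means gives

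$$[x_1,x_2;\ell]=\lambda\,[x_1,x_2;st]+(1-\lambda)\,\delta_{x_1}. \tag{10}$$

The machine has six states and starts at $O$. In the table, "$j:q$" means that it emits the indicated symbol and moves to $j$ with probability $q$.

| State | Measure | Emit $1$ | Emit $0$ | Demand |
|---|---|---|---|---|
| $O$ | $\pi^t$ | $O:ut$; $\ H:(1-u)t$ | $O:v(1-t)$; $\ L:\lambda(1-v)(1-t)$; $\ D_1:(1-\lambda)(1-v)(1-t)$ | $1$ |
| $H$ | $[x_2,x_3;h]$ | $H:x_2$; $\ D_3:h-x_2$ | $H:1-x_3$; $\ D_2:x_3-h$ | $V$ |
| $L$ | $[x_1,x_2;st]$ | $L:x_1$; $\ D_2:(s-u)t$ | $L:1-x_2$; $\ D_1:b$ | $s$ |
| $D_1$ | $\delta_{x_1}$ | $D_1:x_1$ | $D_1:1-x_1$ | $u$ |
| $D_2$ | $\delta_{x_2}$ | $D_2:x_2$ | $D_2:1-x_2$ | $s$ |
| $D_3$ | $\delta_{x_3}$ | $D_3:x_3$ | $D_3:1-x_3$ | $v$ |

The entries are affine in $t$, are nonnegative by (8), and sum to $1$ in each row. Identity (3) holds at $O$ by (9) and (10), at $H$ and $L$ by (5), and trivially at the $D_i$. Lemma A.1 now gives property 2.

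The slopes in row $H$ are $s,\,V-s,\,-v,\,v-V$, and those in row $L$ are $u,\,s-u,\,-s,\,0$. This gives their stated demands, and the other rows are immediate. Every state other than $O$ has demand at most $\kappa$ and cannot move to $O$, so (4) holds at those states.

At $O$, the expected next demand after emitting $1$ is $u+(1-u)V$. After emitting $0$ it is

$$v+(1-v)\big(\lambda s+(1-\lambda)u\big)=v+(1-v)U.$$

Both equal $\kappa$ by (7), which proves (4). ∎

**Proof of Theorem 3.1.** For a yes/no prompt, $\sigma_g^2=\mu_g(1-\mu_g)$, so the distribution of $f(z)$ in stratum $g$ has variance $(1-\kappa_g)\mu_g(1-\mu_g)$. Apply Lemma A.2 in each stratum, with parameter $t_g$. This defines the populations $\pi^t$ and one machine per stratum.

The protocol $P'$ runs $P$ internally and copies its report. When $P$ requests a first opinion in stratum $g$, $P'$ starts a new copy of that stratum's machine and runs one step. When $P$ requests a second opinion, $P'$ advances the corresponding copy by one step. Whenever a step needs a coin flip, $P'$ buys a first opinion in stratum $g$. On any population with stratum means $t$, this is an independent Bernoulli$(t_g)$ variable. Each step buys at most one judgment, so $P'$ respects the cap of $P$.

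Given the entire past, each step follows the transition law of its machine. The states and emissions thus have the same joint distribution as if all copies had been run in advance, independently of each other and of the private randomness of $P$. By property 2, $P$ sees exactly what it would see on $\pi^t$.

To count flips, condition on the private randomness of $P$ and on its transcript so far. This determines its next request. It constrains the copies only by specifying a prefix of the emissions of each. By independence, the state of the requested copy has its conditional distribution given its own emissions.

By property 3, a second opinion in stratum $g$ therefore needs a flip with conditional probability at most $\kappa_g$. A first opinion needs at most one flip. Summing over steps gives $\mathbb E[N'_g]\le\mathbb E[N_g]+\kappa_g\mathbb E[R_g]$. ∎

### A.2 Variance Bounds

We first record the form of Wolfowitz's argument that we need.

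**Lemma A.3.** *Consider a run with a bounded number of random draws, in addition to private randomness. Suppose that a small parameter $\theta$ multiplies the conditional probability of the $i$th draw by $1+\theta\Delta_i$, where the $\Delta_i$ are bounded martingale differences at $\theta=0$ and vanish after stopping. For an integrable report $\hat\mu$,*

$$\Big(\frac{d}{d\theta}\mathbb E_\theta[\hat\mu]\Big|_{\theta=0}\Big)^2\le\operatorname{Var}(\hat\mu)\sum_i\mathbb E[\Delta_i^2].$$

*Proof.* The mean $\mathbb E_\theta[\hat\mu]=\mathbb E[\hat\mu\prod_i(1+\theta\Delta_i)]$ is a polynomial in $\theta$, whose linear coefficient is $\operatorname{Cov}(\hat\mu,\sum_i\Delta_i)$. Apply the Cauchy–Schwarz inequality and the orthogonality of the $\Delta_i$. ∎

**Proof of Theorem 3.2.** Let $P'$ be the simulator from Theorem 3.1. Its report has mean $\sum_gw_gt_g$ for every $t$, and at $t=(\mu_g)$ it has variance $\operatorname{Var}(\hat\mu)$.

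Set $t_g=\mu_g+\theta\sigma_g$. A judgment $y$ in stratum $g$ then has $\Delta=(y-\mu_g)/\sigma_g$, or $\Delta=0$ if $\sigma_g=0$. Its conditional second moment is at most $1$, so Lemma A.3 gives

$$\Big(\sum_gw_g\sigma_g\Big)^2\le\operatorname{Var}(\hat\mu)\sum_g\mathbb E[N'_g].$$

The cost bound of Theorem 3.1 completes the proof. ∎

**Lemma A.4.** *On any scale and with no metric, every unbiased protocol satisfies, for all real $\xi,\beta$,*

$$(\xi\sigma_f^2+\beta\sigma_a^2)^2\le\operatorname{Var}(\hat\mu)\Big((\xi^2\sigma_f^2+\beta^2\sigma_a^2)\,\mathbb E[N]+\beta^2\max_za(z)\,\mathbb E[R]\Big).$$

*Proof.* Multiply the probability of output $z$ by $1+\theta\xi(f(z)-\mu)$, and the probability that $Y(z)=y$ by $1+\theta\beta(y-f(z))$. For small $\theta$ this is a population. Its mean has derivative $\xi\sigma_f^2+\beta\sigma_a^2$ at zero.

Apply Lemma A.3, counting both outputs and judgments as draws. A new output and its first opinion contribute $\xi^2\sigma_f^2+\beta^2\sigma_a^2$ in conditional expectation. A second opinion on $z$ contributes $\beta^2a(z)$. ∎

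### A.3 Sharpness for Yes/No Prompts

**Proof of Proposition 3.3.** For $\mu\in(0,1)$, let $f$ equal $\mu$, $1$ and $0$ with probabilities $\kappa$, $(1-\kappa)\mu$ and $(1-\kappa)(1-\mu)$. This population has mean $\mu$ and the required $\gamma$.

Draw one output. Request one second opinion always after a $1$, and with probability $r$ after a $0$. Report $1$ if two ones are seen, $1/(1+r)$ if two different judgments are seen, and $0$ otherwise. Given $f(z)=p$, the first two events have probabilities $p^2$ and $(1+r)p(1-p)$, so the report has mean $p$. The protocol is therefore unbiased, with variance $\sigma_f^2+\sigma_a^2/(1+r)$. Hence

$$\frac1{\mathrm{DE}}=\Big(1-\frac{\kappa r}{1+r}\Big)\Big(1+c\big(\mu+(1-\mu)r\big)\Big).$$

As $\mu\to0$, this tends to $1+(c-\kappa)r+O(r^2)$. Since $c<\kappa$, choosing first $r$ and then $\mu$ small makes it less than $1$. ∎

### A.4 Graded Prompts

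**Lemma A.5.** *Algorithm 1 is unbiased.*

*Proof.* Condition on $z$, on the event $y_1\in T$, on $K$, and on which judgments lie in $T$. Each of those judgments has mean $\mathbb E[Y(z)\mid Y(z)\in T]$, and so does their average. Since $K$ is drawn independently with mean $k$, the report has the same mean as $y_1$ given $z$ and the event $y_1\in T$. On the complementary event it equals $y_1$. ∎

**Proof of Theorem 3.4.** Lemma A.4 with $\xi=1$ and $\beta=0$ gives $\operatorname{Var}(\hat\mu)\,\mathbb E[N]\ge\sigma_f^2$. Hence $\mathrm{DE}\le1+\gamma$.

For the converse, let a fraction $1-\varepsilon$ of outputs always be rated $0$. Let the others be rated $\pm1$ with mean $\tau$, where $\tau^2=1/(1+\gamma(1-\varepsilon))$. Then $\sigma_a^2=\varepsilon(1-\tau^2)$ and $\sigma_f^2=\varepsilon(1-\varepsilon)\tau^2$, whose ratio is $\gamma$.

With $T=\{-1,1\}$ and integer $k$, Algorithm 1 has variance $\sigma_f^2+\sigma_a^2/k$ and expected cost $1+c\varepsilon(k-1)$. Thus

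$$\mathrm{DE}=\frac{1+\gamma}{(1+\gamma/k)\,(1+c\varepsilon(k-1))}.$$

Choose $k$ large and then $\varepsilon$ small. ∎

**Proof of Theorem 3.5.** On $[-1,1]$ we have $a(z)\le1$. In Lemma A.4, take $\beta=1$ and $\xi=\sqrt{1-\sigma_a^2}/\sigma_f$, or $\xi=0$ if $\sigma_f=0$. The coefficients of $\mathbb E[N]$ and $\mathbb E[R]$ are then at most $1$, which gives (2).

For equality, put $\varepsilon=\sigma_a^2$ and $r=\sigma_f/\sqrt{1-\varepsilon}\in(0,1)$, and use the scale $\{-1,-r,r,1\}$. A fraction $\varepsilon$ of outputs are rated uniformly on $\{-1,1\}$. Half of the rest are always rated $r$, and half are always rated $-r$. This population has mean zero and the required variances.

Run Algorithm 1 with $T=\{-1,1\}$ and $k=1/r$. On a contentious output it reports $(y_1+\dots+y_K)/k$, whose second moment is $\mathbb E[K]/k^2=r$. The product of its variance and its expected cost is therefore

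$$\big((1-\varepsilon)r^2+\varepsilon r\big)\big(1-\varepsilon+\varepsilon/r\big)=\big(\varepsilon+(1-\varepsilon)r\big)^2,$$

which is the right side of (2). ∎

**Proof of Proposition 3.6.** If $a(z)$ is constant, Lemma A.4 with $\xi=0$ and $\beta=1$ gives $\mathrm{DE}\le1$.

Otherwise, translate the scale so that the given population has $f\equiv0$. Treat its variance $\sigma^2$ as a fixed constant in the protocol, and write $\phi_i=y_i^2-\sigma^2$ and $r_i=\frac12+\eta\phi_i$. Here $\eta$ is small enough that $0<r_i<1$.

Draw one output, and request a second opinion with probability $r_1$. Report $\frac23y_1$ if none is requested. Otherwise report $\frac23\Phi$, where

$$\Phi=\frac{(\frac12+r_1)y_1+(\frac12+r_2)y_2}{r_1+r_2}.$$

On any population the pair $(y_1,y_2)$ is exchangeable, and $\Phi$ is symmetric. Hence

$$\mathbb E[r_1\Phi]=\tfrac12\,\mathbb E[(r_1+r_2)\Phi]=\mathbb E[(\tfrac12+r_1)y_1].$$

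The report therefore has mean $\frac23\mathbb E[(1-r_1)y_1+(\frac12+r_1)y_1]=\mathbb E[y_1]$, so the protocol is unbiased.

On the given population, the expected cost is $3/2$ for every $\eta$. The same symmetrization gives

$$\tfrac94\operatorname{Var}(\hat\mu)=\mathbb E[(1-r_1)y_1^2]+\mathbb E\left[\frac{\big((\frac12+r_1)y_1+(\frac12+r_2)y_2\big)^2}{2(r_1+r_2)}\right].$$

Since $\mathbb E[y_1y_2]=0$, at $\eta=0$ the right side is $\frac32\sigma^2$, which corresponds to $\mathrm{DE}=1$. Its derivative at $\eta=0$ is

$$\mathbb E\big[\phi_1\big(-y_1^2+2y_1(y_1+y_2)-(y_1+y_2)^2\big)\big]=-\mathbb E[\phi_1y_2^2]=-\operatorname{Var}(a(z))<0.$$

Thus every sufficiently small $\eta>0$ gives $\mathrm{DE}>1$. ∎
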